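# A Short Consistency Proof for Robust Nonparametric Regression with Manifold-valued Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein proved almost sure pointwise consistency, with a rate, for a family of kernel estimators between compact Riemannian manifolds. We give a shorter, self-contained proof. If the estimator has large risk, then one of finitely many i.i.d. sums with positive mean is nonpositive, and a one-line computation shows that this is unlikely. Uniform convergence of the empirical risk, control of the sum of the weights, Bernstein's inequality and limits of convolutions on manifolds all become unnecessary. The proof also covers boundary points and nonconvex losses. We make explicit two conditions on the density which the original proof uses tacitly, weaken both, and show by examples that neither can be dropped.

## 1 Introduction

When the output of a regression problem lies on a manifold, a weighted average of the observed outputs is not defined. One can minimize a weighted sum of losses instead. This was proposed for the squared distance in [1], and the corresponding median was studied in [2]. Hein [3] treated a whole family of losses. His main theorem states that the pointwise risk of the estimator converges almost surely to the optimal one, with rate $(\log l/l)^{1/(m+2)}$ for Lipschitz densities. Here $l$ is the sample size and $m$ the input dimension. The theorem requires neither a curvature condition nor a unique optimal output.

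In this paper we prove that theorem without showing that the empirical risk approximates the true one. We only ask whether a bad output can do as well on the sample as one fixed good output. This is a question about the sign of a sum, so the sum need not be normalized. We also subtract the discretization error inside each summand, where it carries the same weight as the loss. A single exponential moment then handles the noise, the discretization and the possibility that few inputs fall near the test point.

The ingredients are classical. Covering the bad parameters and comparing each piece with the true parameter goes back to Wald [4]. Chernoff bounds on loss differences are used in [5] for finitely many decisions and unweighted samples. For the bias we use Scheffé's argument [6] and the usual majorization of a kernel by indicators of balls; see [7] for almost everywhere consistency with kernels of unbounded support. Our contribution is to combine these ideas so that most steps of the earlier proof disappear.

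## 2 Loss functions and risk for manifold-valued output

Let $M$ and $N$ be Riemannian manifolds with distances $d_M$ and $d_N$. We write $dV$ for the volume element of either one and $B(x,r)$ for an open ball in $M$. The pair $(X,Y)$ has density $p(x,y)$ on $M\times N$, with marginal $p(x)=\int_N p(x,y)\,dV(y)$.

A function $\Gamma:\mathbb R_+\to\mathbb R_+$ defines the loss $\ell(q,y)=\Gamma(d_N(q,y))$. The risk of a measurable map $\phi:M\to N$ and the pointwise risk of an output $q\in N$ are

$$R_\Gamma(\phi)=\mathbb E\,\ell(\phi(X),Y),\qquad R'_\Gamma(x,q)=\int_N \ell(q,y)\,\frac{p(x,y)}{p(x)}\,dV(y).$$

The latter is defined wherever $0<p(x)<\infty$.

The $(\alpha,s)$-bounded losses of [3] are continuously differentiable, convex and increasing, and they satisfy a growth condition. We need only that $\Gamma$ is Lipschitz on $[0,\operatorname{diam}N]$. For compact $N$ this follows from the first of these properties.

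## 3 The kernel estimator and earlier approaches to its consistency

**Definition 1** *For a sample $(X_i,Y_i)_{i=1}^l$, a kernel $k:\mathbb R_+\to\mathbb R_+$ and a bandwidth $h>0$, the kernel estimator is any choice of*

$$\phi_l(x)\in\operatorname*{arg\,min}_{q\in N}\ \sum_{i=1}^l k\big(d_M(x,X_i)/h\big)\,\ell(q,Y_i). \tag{1}$$

*Its pointwise excess risk is $\Delta_l(x)=R'_\Gamma(x,\phi_l(x))-\min_{q\in N}R'_\Gamma(x,q)$.*

Under the assumptions below, both minima exist by continuity and compactness. The factor $1/(lh^m)$ in [3] does not affect the minimizers and is omitted. Three lines of work on this estimator are relevant here.

**Manifold-valued regression:** The proof in [3] is the only one we know for the full theorem. It bounds the deviation of the empirical from the true pointwise risk uniformly in $q$. It first restricts to an event on which the sum of the weights is close to its mean, and then splits the deviation into four terms. Two are discretization errors, one is bounded by Bernstein's inequality, and the last needs a proposition on convolutions and the limit of a quotient. Of this scheme we keep the volume bounds, a covering of $N$ and the Borel–Cantelli lemma.

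**Contextual optimization:** The simplest related argument we know is that of Wang, Hanasusanto and Ho [8]. It treats Euclidean spaces, a Lipschitz conditional risk and the indicator kernel. They condition on the inputs, treat the empty window separately, apply Hoeffding's inequality, average over the binomial number of points in the window, and pass to a uniform two-sided bound. Both their bias bound and their binomial computation rely on the indicator kernel. Lemma 1 below replaces these steps by one computation, valid for all bounded nonnegative weights.

**Fréchet regression:** For the squared distance, [9, 10] obtain convergence in probability of the minimizer itself, using empirical process theory under uniqueness and separation conditions. Schötz [11] avoids coverings by a leave-one-out argument. It applies to power losses in nonpositive curvature, and to the squared loss on sufficiently small domains in positive curvature. These results do not cover general losses on general compact manifolds.

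## 4 Pointwise and Bayes consistency of the kernel estimator

The following conditions are implied by the assumptions A1 of [3].

**Assumptions (A):**

1. $M$ and $N$ are compact Riemannian manifolds of dimensions $m$ and $n$, possibly with boundary. They are connected, so that distances are finite.
2. $\Gamma$ is Lipschitz on $[0,\operatorname{diam}N]$.
3. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.
4. $p(x)\ge p_{\min}>0$ for all $x\in M$.
5. $p(\cdot,y)$ is continuous for every $y\in N$.
6. $k$ is measurable and $a\,1_{s\le r_1}\le k(s)\le b\,e^{-\gamma s^2}$ for some $a,b,r_1,\gamma>0$.

The geometry enters Theorem 1 only through the next proposition, which is standard and is proved in Section 6. Let $K(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $N$.

**Proposition 1** *For each $x\in M$ there are $c_1,c_2>0$ such that $\operatorname{vol}B(x,r)\ge c_1r^m$ for small $r$ and $\operatorname{vol}B(x,r)\le c_2r^m$ for all $r>0$. Moreover, $K(\varepsilon)=O(\varepsilon^{-n})$ as $\varepsilon\to0$.*

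We call $x$ a *Lebesgue point* of the marginal if $p(x)<\infty$ and

$$\lim_{r\to0}\ r^{-m}\int_{B(x,r)}|p(z)-p(x)|\,dV(z)=0 .$$

If the marginal is continuous, every point is a Lebesgue point. We can now state the main theorem.

**Theorem 1** *Assume (A), and let $h=h_l\to0$ with $lh^m/\log l\to\infty$.*

*(a) At every Lebesgue point $x$ of the marginal, and so at every $x\in M$ if the marginal is continuous,*

$$\lim_{l\to\infty}\Delta_l(x)=0\quad\text{almost surely.}$$

*(b) Suppose that the functions $p(\cdot,y)$ are Lipschitz with a common constant, or more generally with constants $L(y)$ such that $\Lambda=\int_N L\,dV<\infty$. Then at every $x\in M$,*

$$\Delta_l(x)=O(h)+O\Big(\sqrt{\log l/(lh^m)}\Big)\quad\text{almost surely.}$$

*The two terms balance for $h\asymp(\log l/l)^{1/(m+2)}$, which gives $\Delta_l(x)=O\big((\log l/l)^{1/(m+2)}\big)$ almost surely.*

This contains Theorem 1 of [3] under the hypotheses used in its proof. Two of these are not spelled out in the printed statement.

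- The proof in [3] applies its convolution result, stated for continuous functions, to the marginal. Continuity of the marginal follows from (A) if the joint density is bounded, in particular if it is jointly continuous, but not in general.
- For the rate, that proof integrates an $O(h)$ error over $y$. This needs control of the Lipschitz constants as $y$ varies.

Section 5 shows that the printed conclusions are false if these conditions are simply omitted. Bayes consistency needs neither of them. For this result we take $\phi_l(x)$ to be jointly measurable in $x$ and the sample, so that its risk is a random variable.

**Theorem 2** *Assume (A), and let $h\to0$ with $lh^m/\log l\to\infty$. Then $R_\Gamma(\phi_l)\to\inf_\phi R_\Gamma(\phi)$ almost surely.*

**Proof:** Lebesgue's differentiation theorem says that almost every point is a Lebesgue point of a given integrable function on $\mathbb R^m$ [12, Theorem 3.20]. Applied in charts, it shows that Theorem 1(a) holds at almost every $x$. By Fubini's theorem, almost surely $\Delta_l(x)\to0$ for almost every $x$. Since the loss is bounded, dominated convergence gives

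$$0\le R_\Gamma(\phi_l)-\inf_\phi R_\Gamma(\phi)\le\int_M\Delta_l(x)\,p(x)\,dV(x)\to0. \qquad\square$$

## 5 Examples

This section only justifies the form of the hypotheses and is not used in the proofs. Take $M=[-1,1]$, $N=[0,1]$, $\Gamma(s)=s^2$, $k=1_{[0,1]}$ and $h=(\log l/l)^{1/3}$. For $\theta\in\{0,\frac14\}$ and a normalizing constant $c$, put

$$p(z,y)=c\left(1+\frac{|z|^{1+\theta}}{(y+|z|)^2}\right)\quad\text{for }y>0,\qquad p(z,0)=c .$$

Every $p(\cdot,y)$ is Lipschitz and the marginal is at least $c$, so all printed assumptions of [3] hold. At the interior point $x=0$ the conditional law is uniform. Hence $\Delta_l(0)=(\phi_l(0)-\frac12)^2$.

For $t>0$ we have $\int_0^1 t(y+t)^{-2}dy=1/(1+t)$ and $\int_0^1 yt(y+t)^{-2}dy\le t\log(1+1/t)$. Therefore, for $z\ne0$ and $z\to0$,

$$p(z)=c\Big(1+\frac{|z|^\theta}{1+|z|}\Big),\qquad \int_0^1\big(y-\tfrac12\big)\,p(z,y)\,dy=-\frac c2\,|z|^\theta\,(1+o(1)).$$

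The estimate $\phi_l(0)$ is the average of those $Y_i$ with $|X_i|\le h$. By Chebyshev's inequality it differs from $\mu_h=\mathbb E[Y\mid |X|\le h]$ by $O_P((lh)^{-1/2})=o_P(h)$. Integrating the last display over $[-h,h]$ gives the following.

- For $\theta=0$ we get $\mu_h\to\frac14$, so $\Delta_l(0)\to\frac1{16}$ in probability. The marginal is discontinuous at $0$, and consistency fails there.
- For $\theta=\frac14$ we get $\mu_h-\frac12\sim-\frac25h^{1/4}$, so $\Delta_l(0)/\sqrt h\to\frac4{25}$ in probability. The marginal is continuous, but the printed rate, which here is $O(h)$, fails.

The boundary of $N$ plays no role. One may regard $[0,1]$ as an arc of a circle of length $6$ and extend $p$ by zero.

## 6 Proofs

**Proof of Proposition 1** Every point has a neighborhood which is a closed coordinate cube, with the point on a face if it lies on the boundary. On this cube the metric tensor lies between two positive multiples of the identity, so lengths and volumes are comparable to Euclidean ones. For small $r$, the ball $B(x,r)$ therefore lies between two Euclidean balls or half-balls with radii proportional to $r$. This gives both volume bounds for small $r$, and $\operatorname{vol}M<\infty$ extends the upper one to all $r$. Finitely many such cubes cover $N$, and each can be cut into $O(\varepsilon^{-n})$ subcubes of diameter at most $\varepsilon$. $\square$

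Multiplying $k$ and $\Gamma$ by positive constants leaves the minimizers in (1) unchanged and multiplies $\Delta_l$ by a constant. We may thus assume that $b=1$, that $0\le\ell\le\frac12$, and that $\ell(\cdot,y)$ is $1$-Lipschitz for every $y$.

Fix $x$ as in Theorem 1. Then $p(x)<\infty$; in case (b) this follows from $p(x)\le p(z)+\Lambda\,d_M(x,z)$. Let $q^*$ minimize $R'_\Gamma(x,\cdot)$, and put

$$w(z)=k\big(d_M(x,z)/h\big)\in[0,1],\qquad \nu=\mathbb E\,w(X)>0,\qquad R_h(q)=\frac{\mathbb E[w(X)\,\ell(q,Y)]}{\nu}.$$

The following lemma is the only probabilistic estimate we need.

**Lemma 1** *Let $0<\varepsilon\le\frac12$. Outside an event of probability at most $K(\varepsilon)\,e^{-l\nu\varepsilon^2}$, every minimizer $\hat q$ in (1) satisfies $R_h(\hat q)<R_h(q^*)+3\varepsilon$.*

**Proof:** Call $q$ *bad* if $R_h(q)\ge R_h(q^*)+3\varepsilon$. Cover $N$ by $K(\varepsilon)$ sets of diameter at most $\varepsilon$, and select one bad point from each set that contains one. This selection does not depend on the sample. For a selected point $q$ let

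$$U_i=w(X_i)\,\big(\ell(q,Y_i)-\ell(q^*,Y_i)-\varepsilon\big).$$

If a minimizer $\hat q$ is bad, then some selected $q$ lies within distance $\varepsilon$ of it. For this $q$,

$$\sum_{i=1}^l U_i\le\sum_{i=1}^l w(X_i)\big(\ell(\hat q,Y_i)-\ell(q^*,Y_i)\big)\le0 .$$

Now fix any selected $q$. Since $q$ is bad, $\mathbb EU_1\ge2\varepsilon\nu$. Since $|U_1|\le w(X_1)\le1$, we have $\mathbb EU_1^2\le\nu$. Markov's inequality and the bound $e^{-t}\le1-t+t^2$ for $|t|\le1$ give

$$\mathrm P\Big(\sum_{i=1}^l U_i\le0\Big)\le\big(\mathbb E\,e^{-\varepsilon U_1}\big)^l\le\big(1-2\varepsilon^2\nu+\varepsilon^2\nu\big)^l\le e^{-l\nu\varepsilon^2}.$$

Summing over the selected points proves the lemma. $\square$

**Proof of Theorem 1** For small $h$, Proposition 1 gives $\nu\ge a\,p_{\min}\operatorname{vol}B(x,r_1h)\ge c_0h^m$ with some $c_0>0$. Hence

$$\varepsilon_l:=\sqrt{\frac{(n+2)\log l}{l\nu}}=O\Big(\sqrt{\log l/(lh^m)}\Big)\to0 .$$

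As $\nu\le1$, we have $\varepsilon_l\ge1/l$ for $l\ge 2$. The exceptional probability in Lemma 1 is therefore $O(l^n)\,l^{-(n+2)}=O(l^{-2})$. By the Borel–Cantelli lemma, almost surely

$$R_h(\phi_l(x))<R_h(q^*)+3\varepsilon_l\quad\text{for all large } l. \tag{2}$$

It remains to replace $R_h$ by $R'_\Gamma(x,\cdot)$. Put

$$\omega(z)=\int_N|p(z,y)-p(x,y)|\,dV(y),\qquad \Omega(r)=r^{-m}\int_{B(x,r)}\omega\,dV .$$

For any $q$, the function $f(y)=\ell(q,y)-R'_\Gamma(x,q)$ satisfies $|f|\le\frac12$ and $\int_N f(y)\,p(x,y)\,dV(y)=0$. Thus

$$\nu\,\big|R_h(q)-R'_\Gamma(x,q)\big|=\Big|\int_M\!\int_N w(z)f(y)\big(p(z,y)-p(x,y)\big)\,dV(y)\,dV(z)\Big|\le\frac12\int_M w\,\omega\,dV. \tag{3}$$

On the shell $(j-1)h\le d_M(x,z)<jh$ we have $w(z)\le e^{-\gamma(j-1)^2}$, and the integral of $\omega$ over this shell is at most $(jh)^m\,\Omega(jh)$. We sum over the shells and apply (3) to both $\phi_l(x)$ and $q^*$ in (2). Almost surely, for all large $l$,

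$$\Delta_l(x)\le3\varepsilon_l+\frac1{c_0}\sum_{j=1}^\infty j^m e^{-\gamma(j-1)^2}\,\Omega(jh). \tag{4}$$

Both parts of the theorem follow from (4).

(a) The identity $|u|=u+2(-u)_+$ gives

$$\omega(z)=p(z)-p(x)+2\int_N\big(p(x,y)-p(z,y)\big)_+\,dV(y).$$

The integrand is at most $p(x,y)$ and tends to zero as $z\to x$, so the integral tends to zero by dominated convergence. Since $x$ is a Lebesgue point and $\operatorname{vol}B(x,r)\le c_2r^m$, it follows that $\Omega(r)\to0$ as $r\to0$. As $\int_M\omega\,dV\le1+p(x)\operatorname{vol}M<\infty$, the function $\Omega$ is then bounded on $(0,\infty)$. By dominated convergence the series in (4) tends to zero as $h\to 0$.

(b) Here $\omega(z)\le\Lambda\,d_M(x,z)$, so $\Omega(r)\le c_2\Lambda r$ for all $r>0$. The series in (4) is at most $c_2\Lambda h\sum_{j\ge1} j^{m+1}e^{-\gamma(j-1)^2}=O(h)$. Together with the bound on $\varepsilon_l$, this is the stated rate. $\square$
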